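# Skeleton Regression with Noise Variables: A Dimension-Free Threshold for the Number of Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skeleton regression fits a regression function on a graph whose knots are $k$-means centers of the covariates. We ask how many knots this graph can have before irrelevant noise variables move it. When $D$ independent $N(0,\sigma^2)$ variables are appended to a signal, there is a critical noise level below which every globally optimal set of knots lies exactly in the signal space, and above which none does. We determine this level for every signal distribution with finite variance and every $k$, up to constants that depend only on the number of signal coordinates. For a signal on a $\nu$-dimensional manifold, the skeleton and all regressors built on it are unaffected by the noise up to order $\sigma^{-\nu}$ knots, however large $D$ is. For a uniform signal on a line segment, the transition occurs when the edges are between about $2\sigma$ and $3\sigma$ long. We also treat sub-Gaussian noise and knots fitted on a sample.

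## 1 Introduction

Large-dimensional covariates often combine a few coordinates that have geometric structure with many that are pure noise. Skeleton regression (Wei and Chen, 2023), which builds on skeleton clustering (Wei and Chen, 2024), is designed for such data. It places knots by $k$-means, joins neighboring knots, projects the covariates onto the resulting graph, and smooths the response there. In the main simulations of Wei and Chen (2023), the method performs well although 997 or 998 of the 1000 covariates are Gaussian noise. Their theory takes the skeleton as given and leaves the projection error open. It therefore does not say what the noise variables do to the skeleton.

The closest earlier result comes from self-organizing maps. Ritter and Schulten (1988) discovered a dimension selection effect, and Fort and Pagès (1995) proved it: a stable equilibrium remains stable when independent coordinates of small enough covariance are appended (Cottrell, Fort and Pagès, 1998, Theorem 9). This statement is local and assumes a stable equilibrium. It does not quantify the admissible variance in terms of $k$.

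Global optima have been studied under the name of principal points (Flury, 1990). For elliptical distributions, Tarpey, Li and Flury (1995) show that principal points span a leading eigenspace of the covariance matrix, but their theorem does not give its dimension. For Gaussian signals, reverse water-filling (Cover and Thomas, 2006) suggests that a coordinate is ignored until the cells shrink to its standard deviation. That principle concerns the coding of long blocks of observations and is not a statement about $k$-means.

Our goal is to locate the transition for global optima and arbitrary signals. Let $\lambda_k$ be the drop in the noiseless $k$-means risk produced by the $k$-th knot, and let $Q(\sigma)$ be the largest signal mass in a ball of radius $\sigma$. We show that the knots leave the signal space when
$$\sigma^2Q(\sigma)\asymp\lambda_k .$$
Until then, their noise coordinates are exactly zero. The constants do not depend on $D$, on $k$, or on the signal distribution, and no density, margin condition or uniqueness of the optimum is assumed. The main step is a maximum principle for the knot with the largest noise component.

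The proof uses exchange arguments of the kind behind Hartigan's algorithm (Hartigan and Wong, 1979; Telgarsky and Vattani, 2010). Related arguments give the micro–macro inequalities of Graf, Luschgy and Pagès (2012) and the observation of Levrard (2018) that optimal cells have little mass near their boundaries.

*Outline.* Section 2 sets up the model and defines the critical noise level. Section 3 determines it. Section 4 gives the consequences for regression and for sample knots, and Section 5 lists open directions. The longer proofs are in the appendices.

## 2 Skeleton Framework with Noise Variables

Let the covariate be
$$X=(U,\sigma\xi)\in\mathbb R^p\times\mathbb R^D,\qquad d=p+D,$$
where $\sigma>0$ and $D\ge1$. The signal $U$ has law $P$ with $\mathbb E\|U\|^2<\infty$, and $\xi\sim N(0,I_D)$ is independent of $U$. The response is square integrable and satisfies $\mathbb E(Y\mid X)=m(U)$. The constructions below commute with rotations, so the signal space need not be known. We take $k\geq2$ and assume that $P$ has at least $k$ support points. Balls $B(x,r)$ are closed. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$.

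### 2.1 Knots, Edges and Projection

Write the knots as $V_j=(a_j,b_j)\in\mathbb R^p\times\mathbb R^D$. They are *optimal* if they minimize $\mathbb E\min_{j\le k}\|X-V_j\|^2$. After subtracting $D\sigma^2$, this risk becomes
$$L_\sigma(a,b)=\mathbb E\min_{j\le k}\big\{\|U-a_j\|^2+\|b_j\|^2-2\sigma\langle\xi,b_j\rangle\big\}.$$
Let $W_k(\sigma)=\min_{a,b}L_\sigma(a,b)$, and let $R_k=\min_aL_\sigma(a,0)$ be the optimal risk of the signal alone. Then $W_k(\sigma)\le R_k$. We write $J$ for the index of the nearest knot.

We use the following standard facts about a square integrable vector with at least $k$ support points (Graf and Luschgy, 2000, Section 4). Optimal knots exist and are distinct, and their risk is strictly below the optimal risk with $k-1$ knots. Each Voronoi cell has positive mass, ties for the nearest knot have probability zero, and each knot is the mean of its cell.

Following Wei and Chen (2023), two knots are joined if they are the two nearest knots of $X$ with positive probability. With a sample, one such observation is required instead. Ties are broken by index. The skeleton $\mathcal S$ consists of the knots and the segments between joined knots. If the two nearest knots of $x$ are joined, $\Pi(x)$ is the point of their segment closest to $x$. Otherwise $\Pi(x)$ is the nearest knot. The skeleton-projected regression function is $m_{\mathcal S}(s)=\mathbb E(Y\mid\Pi(X)=s)$, and the *projection error* is $\mathbb E\{m(U)-m_{\mathcal S}(\Pi(X))\}^2$.

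### 2.2 Invisible and Visible Noise

We call the noise *invisible* if every optimal set of knots has $b_1=\dots=b_k=0$, and *visible* if no optimal set does.

**Proposition 1 (Existence of a Critical Level).** *Let $\sigma_k(D)=\sup\{s\ge0:W_k(s)=R_k\}$. The noise is invisible for $\sigma<\sigma_k(D)$ and visible for $\sigma>\sigma_k(D)$.*

*Proof.* If $\sigma>\sigma_k(D)$, then $W_k(\sigma)<R_k\le L_\sigma(a,0)$ for every $a$. If $\sigma<\sigma_k(D)$, choose $s>\sigma$ with $W_k(s)=R_k$ and put $\gamma=\sigma/s$. Let $(a,b)$ be optimal at level $\sigma$, with label $J$. Using the same label for the knots $(a,\gamma b)$ at level $s$ gives
$$R_k\ge L_\sigma(a,b)\ge L_s(a,\gamma b)+(1-\gamma^2)\mathbb E\|b_J\|^2\ge R_k+(1-\gamma^2)\mathbb E\|b_J\|^2 .$$
All cells have positive mass, so $b=0$. ∎

## 3 The Critical Noise Level

### 3.1 General Signal Distributions

Define
$$\lambda_k=R_{k-1}-R_k,\qquad Q(r)=\sup_xP(B(x,r)),\qquad r_k=\sup\{r>0:r^2Q(r)\le\lambda_k\}.$$
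These quantities involve only the signal, and $0<r_k<\infty$.

**Theorem 2 (Dimension-Free Threshold).** *There are constants $c,C>0$, depending only on $p$, such that for every $P$, $k$ and $D$ as above,*
$$c\,r_k\le\sigma_k(D)\le C\,r_k .$$

The proof is in Appendix B.1. The $k$-th knot earns $\lambda_k$ when it is spent on the signal. It can instead earn order $\sigma^2Q(\sigma)$ by splitting the heaviest ball of radius $\sigma$ along one noise coordinate. Theorem 2 says that, up to a constant factor in $\sigma$, no joint rearrangement of the knots over all $D$ noise coordinates pays off earlier than this single move.

**Remark 1.** The constant $c$ must depend on $p$. For $U\sim N(0,I_p)$, rotation invariance at $\sigma=1$ gives $\sigma_2(D)\le1$. On the other hand $\lambda_2=2/\pi$, and so $r_2\to\infty$ as $p\to\infty$.

### 3.2 Signals on Manifolds

Call a distribution *$\nu$-regular* if it has compact support and gives mass of order $r^\nu$ to each ball of radius $r\le1$ centered on that support. A density bounded above and away from zero on a compact $\nu$-dimensional submanifold is $\nu$-regular. A point mass is $0$-regular.

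**Corollary 3 (Number of Knots).**

1. *If $Q(\rho)\le1/(2k)$, then $\sigma_k(D)\ge c\rho$.*
2. *Suppose that $Q(r)\asymp r^{\nu_0}$ for $r\le1$ and that $R_k\asymp k^{-2/\nu_1}$, where $\nu_1>0$. Then, with constants depending on $P$ but not on $k$ or $D$,*
$$\sigma_k(D)\asymp k^{-\frac{2+\nu_1}{\nu_1(2+\nu_0)}} .$$
*The hypotheses hold for any finite mixture of regular distributions with smallest dimension $\nu_0$ and largest dimension $\nu_1>0$.*

The proof is in Appendix B.2. On a single $\nu$-dimensional manifold, the noise is invisible up to $k\asymp\sigma^{-\nu}$ knots and visible afterwards. The default choice $k=[\sqrt n]$ therefore crosses the threshold at $n\asymp\sigma^{-2\nu}$.

For unions of manifolds, both extreme dimensions matter. Curves alone support order $\sigma^{-1}$ knots. Curves together with point masses, an idealized form of the Yinyang data of Wei and Chen (2023), support only order $\sigma^{-2/3}$.

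**Remark 2.** Convolution does not increase $Q$. Part 1 therefore also applies when independent noise is added to the signal coordinates. Its conclusion is then that the knots stay in $\mathbb R^p\times\{0\}$.

### 3.3 Explicit Constants on a Segment

**Theorem 4 (Threshold on a Segment).** *Let $U$ be uniform on $[0,\ell]$, and let $\delta=\ell/k$ be the edge length of its noiseless skeleton. For all $k\ge2$ and $D\ge1$,*
$$\frac\delta3\le\sigma_k(D)\le\frac{\delta}{2\cos(\pi/(2k))} .$$

The proof is in Appendix B.3. The upper bound is a local zigzag instability of the type studied by Ritter and Schulten (1988). The lower bound is global: equally spaced knots more than $3\sigma$ apart beat every other configuration, in every dimension.

### 3.4 Beyond the Threshold

When there are many noise variables, knots added beyond the threshold cannot improve the order of the resolution of the Voronoi cells.

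**Theorem 5 (Saturation).** *Let $P$ be $\nu$-regular with $\nu>0$. There is $c_P>0$ such that, for $\sigma\le1$ and $D\ge k$, all optimal knots satisfy*
$$\mathbb E\|U-a_J\|^2\ge c_P\big(k^{-2/\nu}+\sigma^2\big).$$

The proof is in Appendix B.4. Since $a_J=\mathbb E(U\mid J)$, the bound applies to every estimate of $U$ from the nearest knot. Below the threshold the left side equals $R_k$. For small $\sigma$, the order $\sigma^2$ is thus already reached while the noise is still invisible.

### 3.5 Sub-Gaussian Noise

Invisibility does not require the noise to be Gaussian or independent of the signal. A centered vector is called $1$-sub-Gaussian if each of its projections on a unit vector exceeds $x$ in absolute value with probability at most $2e^{-x^2/2}$, for all $x\ge0$. By van Handel (2025, Theorem 1.1), there is a universal constant $c_0$ such that every such vector $Z$ satisfies $\mathbb Ef(Z)\le\mathbb Ef(c_0\xi)$ for all convex $f$.

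**Corollary 6 (Sub-Gaussian Noise).** *Let $X=(U,\zeta)$, where $\zeta/\sigma\in\mathbb R^D$ is $1$-sub-Gaussian conditionally on $U$. If $c_0\sigma<\sigma_k(D)$, then every optimal set of knots has $b=0$.*

*Proof.* Choose $s$ with $c_0\sigma<s<\sigma_k(D)$ and put $\gamma=c_0\sigma/s$. For optimal knots,
$$R_k\ge(1-\gamma^2)\mathbb E\|b_J\|^2+\mathbb E\min_j\big\{\|U-a_j\|^2+\gamma^2\|b_j\|^2-2\langle\zeta,b_j\rangle\big\}.$$
The minimum is concave in $\zeta$. By the comparison above, applied given $U$, its expectation is at least $L_s(a,\gamma b)\ge R_k$. Hence $b=0$. ∎

## 4 Consequences for Skeleton Regression

### 4.1 Projection Error

**Corollary 7 (Oracle Property).** *Let the knots be optimal for $X$.*

1. *If $\sigma<\sigma_k(D)$, then $a_1,\dots,a_k$ are optimal for $U$. On every sample, the skeleton kernel, nearest neighbor and linear spline regressors equal those computed from $U$ alone with these knots. If $m$ is Lipschitz on $\mathbb R^p$, the projection error is at most $\mathrm{Lip}(m)^2R_k$.*
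2. *Let $U$ be uniform on $[0,\ell]$. If $\sigma<\sigma_k(D)$, then for every $m$ we have $m_{\mathcal S}(\Pi(X))=m(U)$ almost surely on the event that $\Pi(X)$ is not a knot. If $\sigma>\sigma_k(D)$, this fails for $m(u)=u$.*

*Proof.* When $b=0$, we have $\|X-V_j\|^2=\|U-a_j\|^2+\sigma^2\|\xi\|^2$, and all segments lie in the signal space. The ranking of the knots, the edges, their weights and the skeleton distances are therefore those of the noiseless problem. Moreover $\Pi(X)=(\Pi_0(U),0)$, where $\Pi_0$ is the noiseless projection. Since $\|U-\Pi_0(U)\|\le\|U-a_J\|$, comparing $m_{\mathcal S}(\Pi(X))$ with $m(\Pi_0(U))$ proves part 1.

On the segment, the noiseless knots are $a_j=(j-\frac12)\delta$. The map $\Pi_0$ is the identity on $[a_1,a_k]$ and sends the remaining points to $a_1$ or $a_k$. This proves the first claim of part 2.

Now let $\sigma>\sigma_k(D)$. The $b_j$ are not all equal, because $\mathbb Eb_J=0$ and $b\neq0$. Take two cells with different $b_j$. Join interior points of these cells by a segment in $(0,\ell)\times\mathbb R^D$ that avoids all points equidistant from three knots. This is possible because those points lie in finitely many affine subspaces of codimension two. The segment crosses between two cells $i,j$ with $b_i\ne b_j$. On a small ball around the crossing, $\Pi(x)$ is an injective function of $\langle x,V_i-V_j\rangle$. As $V_i-V_j$ is not parallel to the signal axis, $U$ is not almost surely a function of $\Pi(X)$ on this ball. ∎

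On a segment and below the threshold, the edge convergence rate of Wei and Chen (2023, Theorem 1) is therefore a rate for the true regression function, for every $D$. Above the threshold, the target itself is biased.

### 4.2 Knots Fitted on a Sample

Sample knots are averages of noisy observations, so their noise coordinates do not vanish. For a partition into $k$ groups chosen without looking at the noise, the size-weighted average of $\|b_j\|^2$ has expectation $\sigma^2kD/n$. Below the threshold, optimizing the partition adds little to this.

**Theorem 8 (Sample Knots).** *Fix $U_1,\dots,U_n\in B(0,\Lambda)$, at least $k$ of them distinct. Let $\hat R_k$ and $\hat\sigma_k(D)$ be the optimal risk and critical level of their empirical distribution, and assume $2\sigma<\hat\sigma_k(D)$. Let $X_i=(U_i,\sigma\xi_i)$ with independent $\xi_i\sim N(0,I_D)$, and put*
$$\eta=C_0\,\sigma^2\,\frac{kd}{n}\,\log\{nd(1+\Lambda/\sigma)\},$$
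*where $C_0$ is a universal constant. With probability at least $1-2/n$, the following holds for every $\varepsilon\ge0$. If a partition into $k$ groups, with labels $J_i$ and means $(\hat a_j,\hat b_j)$, has empirical risk within $\varepsilon$ of the minimum, then*
$$\frac1n\sum_i\|\hat b_{J_i}\|^2\le\eta+\varepsilon,\qquad\frac1n\sum_i\|U_i-\hat a_{J_i}\|^2\le\hat R_k+\eta+2\varepsilon .$$
*If the $U_i$ are drawn independently from $P$, with $n\ge4k$ and $Q(C\sigma)\le1/(8k)$, then the assumption $2\sigma<\hat\sigma_k(D)$ holds with probability at least $1-ne^{-n/(24k)}$.*

The proof is in Appendix B.5. For a $\nu$-regular signal, the theorem covers $k$ up to order $\min(\sigma^{-\nu},n/\log n)$.

**Remark 3.** A threshold condition is necessary. For fixed $k$ and $D$, optimal empirical risks converge almost surely to optimal population risks. For exact minimizers, the first average in Theorem 8 therefore has lower limit at least $R_k-W_k(\sigma)$, which is positive when $\sigma>\sigma_k(D)$.

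## 5 Conclusion

The optimal skeleton ignores any number of noise variables until the value of one more knot falls to order $\sigma^2Q(\sigma)$. On a manifold this allows order $\sigma^{-\nu}$ knots. Wei and Chen (2023) conjectured that the best number of knots depends on the intrinsic dimension. Our results establish such a dependence for the largest number that leaves the skeleton undisturbed. Several questions remain open.

- **Exact constants.** Theorem 4 leaves the critical edge length on a segment between about $2\sigma$ and $3\sigma$.
- **Small samples and local minima.** Our results concern global or nearly global minimizers, which Lloyd's algorithm need not find. Theorem 8 is an in-sample statement, and $\eta$ is below $\sigma^2$ only when $n$ exceeds $kd$ by a logarithmic factor. The 1000-dimensional simulations of Wei and Chen (2023) are outside this range.
- **Projection above the threshold.** Theorem 5 concerns the nearest knot. We have not determined how much the second knot and the position on the edge add in that regime.

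# Appendices

## A Exchange Inequalities

A ball of radius $tr$ in $\mathbb R^p$ is covered by $(1+2t)^p$ balls of radius $r$. Hence
$$Q(tr)\le(3t)^pQ(r)\qquad\text{for }t\ge1.\tag{A.1}$$

In the next lemma, $Z$ is either $U$ or $X$, and $V_1,\dots,V_k$ are optimal knots for $Z$ with signal parts $a_j$. Put
$$w_j=\mathbb P(J=j),\qquad\Delta_j=\min_{i\ne j}\|V_i-V_j\|,\qquad G=\min_{i\ne J}\|Z-V_i\|^2-\|Z-V_J\|^2 .$$
For an event $H\subset\{J=j\}$, let $\mu_H=\mathbb E[(Z-V_j)1_H]$.

**Lemma 9.** *Let $\lambda$ be the drop in the optimal risk of $Z$ from $k-1$ to $k$ knots. For every $j$, every $H\subset\{J=j\}$ and all $t,\rho>0$,*
$$\lambda\le w_j\Delta_j^2,\tag{A.2}$$
$$\|\mu_H\|^2\le w_j\,\mathbb E[G1_H],\tag{A.3}$$
$$\mathbb E\big(\|U-a_j\|\mid J=j\big)\le p\Delta_j,\tag{A.4}$$
$$\mathbb P\big(J=j,\ G\le t,\ \|U-a_j\|\ge\rho\big)\le2p^2t\,w_j/\rho^2.\tag{A.5}$$

*Proof.* Let $V_i$ be a knot at distance $\Delta_j$ from $V_j$. Since $V_j$ is the mean of its cell, assigning the whole cell to $V_i$ costs $w_j\Delta_j^2$ and frees one knot. This gives (A.2).

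Let $H'=\{J=j\}\setminus H$, so that $\mu_{H'}=-\mu_H$. We may assume that both events have positive probability, since otherwise $\mu_H=0$. Once $H$ has been assigned to other knots, moving $V_j$ to the mean of $Z$ on $H'$ saves $\|\mu_H\|^2/\mathbb P(H')$. By optimality, this saving is at most the cost of reassigning $H$. Sending each point of $H$ to its second nearest knot costs $\mathbb E[G1_H]$, which proves (A.3).

Sending all of $H$ to $V_i$ instead costs $\mathbb P(H)\Delta_j^2+2\langle\mu_H,V_j-V_i\rangle$. After exchanging $H$ and $H'$ if necessary, the inner product is nonpositive. Thus
$$\|\mu_H\|^2\le\mathbb P(H)\mathbb P(H')\Delta_j^2\le w_j^2\Delta_j^2/4.\tag{A.6}$$

Split $H$ into $H_l^+$ and $H_l^-$ according to the sign of the $l$-th coordinate of $U-a_j$. Then
$$\mathbb E[\|U-a_j\|1_H]\le\sum_{l=1}^p\big(\|\mu_{H_l^+}\|+\|\mu_{H_l^-}\|\big).$$
For $H=\{J=j\}$, this and (A.6) give (A.4). For the event $H$ in (A.5), this and (A.3) give $\rho\,\mathbb P(H)\le p\sqrt{2tw_j\mathbb P(H)}$, which is (A.5). ∎

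The next lemma shows that the increments $\lambda_k$ decrease up to a constant factor, for every $P$.

**Lemma 10.** *There is $C_*=C_*(p)$ such that $\lambda_k\le C_*\lambda_h$ for $2\le h\le k$.*

*Proof.* Apply Lemma 9 with $Z=U$, and put $t_j=\Delta_j^2/(128p^2)$. If $J=j$ and $\|U-a_j\|<\Delta_j/4$, then $G\ge\Delta_j^2/2>t_j$. So (A.5) with $\rho=\Delta_j/4$ gives $\mathbb P(J=j,G\le t_j)\le w_j/4$.

Let $A_j$ be the part of cell $j$ on which $G>t_j$ and $\|u-a_j\|\le2p\Delta_j$. By (A.4) and Markov's inequality, $P(A_j)\ge w_j/4$. Put $\rho_j=\Delta_j/(4000p^3)$. For $u\in A_j$ and $i\ne j$,
$$\|u-a_i\|-\|u-a_j\|\ge\sqrt{\|u-a_j\|^2+t_j}-\|u-a_j\|\ge\frac{t_j}{5p\Delta_j}>6\rho_j .$$
Hence $B(u,3\rho_j)$ lies in the open cell $j$. At most $C$ balls of radius $\rho_j$ with centers in $A_j$ cover $A_j$. One of them, $B(x_j,\rho_j)$, has mass at least $cw_j$.

The $k$ balls $B(x_j,3\rho_j)$ are disjoint, so an optimal set of $h-1$ knots misses one of them, say the $j$-th. Adding $x_j$ to that set lowers the squared distance on $B(x_j,\rho_j)$ from at least $4\rho_j^2$ to at most $\rho_j^2$. Thus $\lambda_h\ge3cw_j\rho_j^2$, and (A.2) completes the proof. ∎

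## B Proofs

### B.1 The Dimension-Free Threshold (Theorem 2)

We first show that knots can leave the signal space only when one knot is worth little.

**Lemma 11.** *There is $K=K(p)$ such that the noise is invisible whenever $W_{k-1}(\sigma)-W_k(\sigma)>K\sigma^2Q(\sigma)$.*

*Proof.* Rescale so that $\sigma=1$, and put $q=Q(1)$. Take optimal knots for $X$ and apply Lemma 9 with $Z=X$. By (A.2),
$$w_j\Delta_j^2>Kq\qquad\text{for all }j.\tag{B.1}$$
We will choose a large $M=M(p)\ge30p$, and then $K\ge1$. The constants $C$ below depend on neither.

*Step 1: the knots are far apart.* By (A.4), Markov's inequality and (A.1),
$$w_j/2\le Q(2p\Delta_j)\le Cq\max(1,\Delta_j)^p .$$
With (B.1), this gives $K\le C\max(1,\Delta_j)^{p+2}$. If $K$ is large in terms of $M$ and $p$, then $\Delta_j\ge M$ for every $j$.

*Step 2: their noise components are small.* Let $\psi=\langle b_j,\xi\rangle-\|U-a_j\|/\Delta_j$. Since $\mathbb E(\xi\mid J=j)=b_j$, inequality (A.4) gives $\mathbb E(\psi\mid J=j)\ge\|b_j\|^2-p$. By independence and (A.1),
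$$\mathbb Ee^\psi\le e^{\|b_j\|^2/2}\sum_{l\ge0}e^{-l}Q((l+1)\Delta_j)\le Cq\Delta_j^p\,e^{\|b_j\|^2/2}.$$
Jensen's inequality gives $\exp\mathbb E(\psi\mid J=j)\le\mathbb Ee^\psi/w_j$, and $q/w_j\le\Delta_j^2$ by (B.1). Therefore $\|b_j\|^2\le C\log\Delta_j$.

Choose $M$ so large that this forces $\|b_j\|\le\Delta_j/100$ for every $j$. Writing $d_{ij}=\|V_i-V_j\|\ge\max(\Delta_i,\Delta_j)$, we obtain
$$\|a_i-a_j\|\ge0.9\,d_{ij}\ge1\qquad(i\ne j).\tag{B.2}$$

*Step 3: a maximum principle.* Suppose that $b\ne0$. Fix $j$ with the largest value of $\|b_j\|$, and put $\beta=\|b_j\|$ and $\theta=b_j/\beta$. Write $\xi=N\theta+\xi'$, where $\xi'\perp\theta$ and the standard normal variable $N$ is independent of $T=(U,\xi')$. For $i\ne j$,
$$\|X-V_i\|^2-\|X-V_j\|^2=h_i+\kappa_iN,$$
where
$$h_i=\|U-a_i\|^2-\|U-a_j\|^2+\|b_i\|^2-\beta^2-2\langle\xi',b_i\rangle,\qquad\kappa_i=2\langle\theta,b_j-b_i\rangle .$$

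The choice of $j$ ensures that $0\le\kappa_i\le4\beta$. Up to a null set, $\{J=j\}$ is therefore $\{N>\tau\}$, where $\tau\in[-\infty,\infty]$ is a function of $T$. When $\tau$ is finite,
$$\tau=-h_i/\kappa_i\quad\text{for some }i\text{ with }\kappa_i>0.\tag{B.3}$$
Let $\varphi$ be the standard normal density, with $\varphi(\pm\infty)=0$. Since $V_j$ is the mean of its cell,
$$w_j\beta=\mathbb E[N1\{N>\tau\}]=\mathbb E\varphi(\tau).$$

On $\{\tau<N\le\tau+s\}$ we have $G\le4\beta s$, by (B.3). Inequality (A.5) with $\rho=4p$ gives
$$\mathbb P\big(\tau<N\le\tau+s,\ \|U-a_j\|\ge4p\big)\le s\,w_j\beta/2 .$$
Divide by $s$, condition on $T$, and let $s\downarrow0$. Fatou's lemma yields $\mathbb E[\varphi(\tau)1\{\|U-a_j\|\ge4p\}]\le w_j\beta/2$. Consequently,
$$w_j\beta/2\le\mathbb E\big[\varphi(\tau)1\{\|U-a_j\|<4p\}\big].\tag{B.4}$$

*Step 4: the cell boundary rarely comes near $a_j$.* By (B.3),
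$$\varphi(\tau)\le\sum_{i\ne j}\exp\{-h_i^2/(32\beta^2)\}.$$
Condition on $U=u$ with $\|u-a_j\|<4p$. Then $h_i$ is normal with variance at most $4\beta^2$. By (B.2) and $d_{ij}\ge30p$, its mean is at least
$$0.81d_{ij}^2-8p\,d_{ij}-10^{-4}d_{ij}^2\ge d_{ij}^2/2 .$$
For $h\sim N(\mu,v)$ we have $\mathbb Ee^{-h^2/(2s^2)}\le e^{-\mu^2/(2s^2+2v)}$. Hence
$$\mathbb E\big(e^{-h_i^2/(32\beta^2)}\mid U=u\big)\le e^{-d_{ij}^4/(160\beta^2)}\le\frac{13\beta}{\Delta_j^2}\,e^{-\|a_i-a_j\|^2}.$$
The last step uses $e^{-x}\le x^{-1/2}e^{-x/2}$, together with $d_{ij}\ge\Delta_j$ and $\beta\le d_{ij}/100$.

The points $a_i$ are $1$-separated in $\mathbb R^p$, so $\sum_ie^{-\|a_i-a_j\|^2}\le C$. Substituting into (B.4) gives
$$w_j\beta/2\le C\beta\,\Delta_j^{-2}Q(4p).$$
Since $\beta>0$, it follows from (A.1) that $w_j\Delta_j^2\le Cq$. This contradicts (B.1) when $K$ is large. ∎

*Proof of the lower bound in Theorem 2.* Suppose that $KC_*\sigma^2Q(\sigma)<\lambda_k$. By Lemma 10, $\lambda_h>K\sigma^2Q(\sigma)$ for $2\le h\le k$. We have $W_1(\sigma)=R_1$. If $W_{h-1}(\sigma)=R_{h-1}$, then
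$$W_{h-1}(\sigma)-W_h(\sigma)\ge\lambda_h>K\sigma^2Q(\sigma),$$
and Lemma 11 gives $W_h(\sigma)=R_h$. By induction, $W_k(\sigma)=R_k$.

If $r<r_k$ and $\sigma=cr$ with $c\le1$, then $\sigma^2Q(\sigma)\le c^2r^2Q(r)\le c^2\lambda_k$. Taking $c^2<1/(KC_*)$ proves that $\sigma_k(D)\ge cr_k$. ∎

*Proof of the upper bound in Theorem 2.* We show that
$$W_k(\sigma)\le R_{k-1}-c\sigma^2Q(\sigma).\tag{B.5}$$
Take $k-1$ optimal knots for $U$, and a ball $B(x,\sigma)$ of mass at least $Q(\sigma)/2$. If $B(x,3\sigma)$ contains no knot, adding the knot $(x,0)$ saves at least $3\sigma^2Q(\sigma)/2$.

Otherwise, every point of $B(x,\sigma)$ has its nearest knot in $B(x,5\sigma)$. Cover the latter ball by $21^p$ balls of radius $\sigma/2$. For one of these, $B(z,\sigma/2)$, the event $A$ that it contains the knot nearest to $U$ has probability at least $Q(\sigma)/(2\cdot21^p)$.

Replace all knots in $B(z,\sigma/2)$ by the two knots $(z,\pm\sigma\sqrt{2/\pi}\,e_1)$, and on $A$ choose between them by the sign of the first coordinate of $\xi$. This uses at most $k$ knots. The old knots were cell means, so the signal cost rises by at most $\sigma^2\mathbb P(A)/4$. The noise cost falls by $2\sigma^2\mathbb P(A)/\pi$. This proves (B.5).

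If $r>r_k$ and $\sigma\ge Cr$ with $C\ge1$, then $\sigma^2Q(\sigma)>C^2\lambda_k$. For large $C$, inequality (B.5) then gives $W_k(\sigma)<R_k$. Hence $\sigma_k(D)\le Cr_k$. ∎

### B.2 The Number of Knots (Corollary 3)

*Part 1.* An optimal set of $k-1$ knots for $U$ has a cell of mass $w\ge1/k$. Let $a$ be its knot. At least half of this mass lies outside $B(a,\rho)$. So, on the cell, some coordinate $l$ of $U-a$ has conditional mean absolute value at least $r=\rho/(2p)$. Replacing $a$ by the two knots $a\pm re_l$ saves at least $wr^2$. Thus $\lambda_k\ge r^2/k\ge r^2Q(r)$, which gives $r_k\ge\rho/(2p)$. Theorem 2 now applies.

*Part 2.* For any integer $A\ge2$, Lemma 10 gives
$$\frac k2\lambda_k\le C_*\sum_{k/2<h\le k}\lambda_h\le C_*R_{\lfloor k/2\rfloor},\qquad R_k-R_{Ak}=\sum_{k<h\le Ak}\lambda_h\le C_*Ak\lambda_k .$$
For a large fixed $A$, these show that $\lambda_k\asymp k^{-1-2/\nu_1}$. Hence $r_k^{2+\nu_0}\asymp k^{-1-2/\nu_1}$, and Theorem 2 gives the stated order.

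For a mixture of regular distributions, $Q(r)\asymp r^{\nu_0}$ follows from the definition. The support is covered by $O(r^{-\nu_1})$ balls of radius $r$, so $R_k=O(k^{-2/\nu_1})$. Conversely, $k$ balls of radius a small multiple of $k^{-1/\nu_1}$ cover at most half the mass of a $\nu_1$-regular component. This gives the matching lower bound on $R_k$. ∎

### B.3 The Threshold on a Segment (Theorem 4)

Recall that $R_k=\delta^2/12$.

*Lower bound.* Take $\sigma=1$ and $\delta=3$, so that $\ell=3k$. We show that $W_k(1)\ge3/4$. For a cell $j$ of an optimal configuration, put
$$x=\ell w_j,\qquad v=\operatorname{Var}(U\mid J=j),\qquad y=\|b_j\| .$$
Then $\ell W_k(1)$ is the sum of $x(v-y^2)$ over the cells, and the values of $x$ sum to $3k$. It suffices to prove
$$x(v-y^2)\ge\tfrac94x-\tfrac92 .\tag{B.6}$$

Let $S(\xi)$ be the length of the set of $u\in[0,\ell]$ for which $(u,\xi)$ lies in the cell. Put $f=S/x$, so that $\mathbb Ef=1$ and $\mathbb E[\xi f]=b_j$. The integral of $(u-a_j)^2$ over a set of length $S$ is at least $S^3/12$. Therefore $v\ge x^2\,\mathbb Ef^3/12$.

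We bound $\mathbb Ef^3$ in two ways. The Cauchy–Schwarz and Bessel inequalities give
$$\mathbb Ef^3\ge(\mathbb Ef^2)^2\ge(1+y^2)^2 .\tag{B.7}$$
The entropy inequality $\mathbb E[f\langle b_j,\xi\rangle]\le\mathbb E[f\log f]+\log\mathbb Ee^{\langle b_j,\xi\rangle}$ gives $\mathbb E[f\log f]\ge y^2/2$. By Jensen's inequality under the density $f$,
$$\mathbb Ef^3\ge\exp(2\,\mathbb E[f\log f])\ge e^{y^2}.\tag{B.8}$$

There are three cases.

- If $x\ge\sqrt6$, then (B.7) gives $v-y^2\ge x^2/12$. Inequality (B.6) follows from $x^3-27x+54=(x-3)^2(x+6)\ge0$.
- If $1\le x<\sqrt6$, then (B.7) gives $v-y^2\ge\min_z(x^2z^2/12-z+1)=1-3/x^2$. We need $5x/4+3/x\le9/2$. The left side is convex, and the inequality holds at $x=1$ and at $x=\sqrt6$.
- If $x<1$, then (B.8) gives $v-y^2\ge1+\log(x^2/12)$. Hence $x(v-y^2)\ge1-\log12-2/e>-9/4$, which exceeds the right side of (B.6).

*Upper bound.* Consider the knots $((j-\frac12)\delta,\ \epsilon z_je_1)$ for $z\in\mathbb R^k$, and let $N$ be the first coordinate of $\xi$. Assigning the $j$-th interval of length $\delta$ to the $j$-th knot costs $R_k+\epsilon^2\delta\|z\|^2/\ell$.

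Now move the boundary at $j\delta$ by $s_j=\epsilon\sigma N(z_j-z_{j+1})/\delta$, on the event that all $|s_j|<\delta/2$. Given $\xi$, this move changes $\ell$ times the cost by
$$\delta s_j^2+s_j\big\{\epsilon^2(z_j^2-z_{j+1}^2)-2\epsilon\sigma N(z_j-z_{j+1})\big\}.$$
Taking expectations and letting $\epsilon\to0$ gives
$$\ell\{W_k(\sigma)-R_k\}\le\epsilon^2\Big\{\delta\|z\|^2-\frac{\sigma^2}{\delta}\sum_{j<k}(z_j-z_{j+1})^2\Big\}+o(\epsilon^2).$$
The largest eigenvalue of the Laplacian of a path on $k$ vertices is $4\cos^2(\pi/(2k))$. For a corresponding eigenvector, the expression in braces is negative when $2\sigma\cos(\pi/(2k))>\delta$. ∎

### B.4 Saturation (Theorem 5)

Put $A=\mathbb E\|U-a_J\|^2$. We have $A\ge R_k\asymp k^{-2/\nu}$, so it remains to bound $A$ below by a multiple of $\sigma^2$.

Since $\sum_jw_jb_j=0$ and $D\ge k$, some unit vector $e\in\mathbb R^D$ is orthogonal to all $b_j$. The variable $\langle\xi,e\rangle$ is independent of $(J,G)$. For $H=\{J=j,\ G\le t,\ \langle\xi,e\rangle>0\}$, we thus have $\|\mu_H\|\ge\sigma\sqrt{2/\pi}\,\mathbb P(H)$. Inequality (A.3) gives $\mathbb P(H)\le\pi tw_j/(2\sigma^2)$. Doubling and summing over $j$ yields
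$$\mathbb P(G\le t)\le\pi t/\sigma^2 .\tag{B.9}$$

Let $K_P\ge1$ be a large constant depending on $P$, and put $r=\sigma/(13K_P)$. Partition the support of $P$ by the Voronoi cells of a maximal $K_Pr$-separated subset. Each piece has diameter at most $2K_Pr$. By regularity and the choice of $K_P$, each piece has mass at least $2Q(r)$.

Given the piece containing $U$, draw an independent copy $U'$ from $P$ conditioned on that piece, independently of $\xi$. Then $U'\sim P$ and $\mathbb P(\|U-U'\|>r)\ge1/2$. Let $J'$ be the label of $(U',\sigma\xi)$. By Markov's inequality, with probability at least $1/2-8A/r^2$,
$$r<\|U-U'\|\le2K_Pr,\qquad\|U-a_J\|\le r/2,\qquad\|U'-a_{J'}\|\le r/2 .$$
On this event $J\ne J'$. Since $(U',\sigma\xi)$ is at least as close to $V_{J'}$ as to $V_J$,
$$G\le\|X-V_{J'}\|^2-\|X-V_J\|^2\le2\langle U-U',a_J-a_{J'}\rangle\le12K_P^2r^2 .$$
By (B.9), $1/2-8A/r^2\le12\pi/169<1/4$. Hence $A\ge r^2/32$. ∎

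### B.5 Sample Knots (Theorem 8)

We use the dual form of the Gaussian transportation inequality (Talagrand, 1996; Bobkov and Götze, 1999). For every Lipschitz function $f$ on $\mathbb R^D$,
$$\mathbb E\exp\Big(\inf_y\big\{f(y)+\tfrac12\|\xi-y\|^2\big\}\Big)\le\exp\mathbb Ef(\xi).\tag{B.10}$$
For fixed knots $(a,b)$, define
$$F(a,b)=\frac1n\sum_i\min_j\big\{\|U_i-a_j\|^2+2\|b_j\|^2-4\sigma\langle\xi_i,b_j\rangle\big\},$$
$$f_i(y)=\frac1{8\sigma^2}\max_j\big\{4\sigma\langle y,b_j\rangle-\|b_j\|^2-\|U_i-a_j\|^2\big\}.$$

The assumption $2\sigma<\hat\sigma_k(D)$ gives $\sum_i\mathbb Ef_i(\xi)\le-n\hat R_k/(8\sigma^2)$. The infimum in (B.10) lowers the $j$-th affine function in $f_i$ by $\|b_j\|^2/(8\sigma^2)$, and an infimum of maxima is at least the maximum of the infima. Applying (B.10) to each $f_i$ and using independence, we get
$$\mathbb E\exp\{-nF(a,b)/(8\sigma^2)\}\le\exp\{-n\hat R_k/(8\sigma^2)\}.$$
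Therefore, for every $x>0$,
$$\mathbb P\big(F(a,b)\le\hat R_k-8\sigma^2x/n\big)\le e^{-x}.\tag{B.11}$$

With probability at least $1-1/n$, all $\|\xi_i\|\le n\sqrt d$. On this event all group means lie in the ball of radius $\Gamma=\Lambda+\sigma n\sqrt d$ in $\mathbb R^d$. For knots in this ball, $F$ is $12\Gamma$-Lipschitz with respect to the largest displacement of a knot. The configurations have a net of mesh $\sigma^2/(12\Gamma n)$ with at most $(36\Gamma^2n/\sigma^2)^{kd}$ elements. A union bound in (B.11) over this net shows that, with probability at least $1-2/n$, the means of every partition satisfy $F(\hat a,\hat b)\ge\hat R_k-\eta$.

Let $\hat A=n^{-1}\sum_i\|U_i-\hat a_{J_i}\|^2$ and $\hat B=n^{-1}\sum_i\|\hat b_{J_i}\|^2$. The empirical risk of the partition is $\hat A-\hat B+n^{-1}\sigma^2\sum_i\|\xi_i\|^2$. Comparing it with that of the optimal noiseless knots gives the first inequality below, and using the labels $J_i$ in $F$ gives the second:
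$$\hat A-\hat B\le\hat R_k+\varepsilon,\qquad\hat A-2\hat B\ge F(\hat a,\hat b)\ge\hat R_k-\eta .$$
Subtracting yields $\hat B\le\eta+\varepsilon$, and then $\hat A\le\hat R_k+\eta+2\varepsilon$.

For the last claim, let $c$ be the constant in Corollary 3(1), and put $\rho=3\sigma/c$ and $C=6/c$. A ball of radius $\rho$ that contains $U_i$ lies in $B(U_i,2\rho)$. Given $U_i$, the number of other observations in $B(U_i,2\rho)$ is binomial with mean at most $n/(8k)$. By Chernoff's bound, it exceeds $n/(4k)$ with probability at most $e^{-n/(24k)}$. Outside an event of probability at most $ne^{-n/(24k)}$, every ball of radius $\rho$ thus has empirical mass at most $1/n+1/(4k)\le1/(2k)$. Corollary 3(1), applied to the empirical distribution, gives $\hat\sigma_k(D)\ge3\sigma$. ∎
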